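# Sharp convergence rates of alternating minimization for doubly minimized sandwiched and α-z Rényi mutual information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating minimization is known to converge to the doubly minimized Petz Rényi mutual information, for which every step has a closed form. Its behavior for the sandwiched divergence, where no closed form is known, has remained open. We determine its worst-case behavior for the $\alpha$-$z$ divergence with $0<\alpha\neq1$ and $z>\max(0,1-\alpha)$, assuming exact partial minimizations. The answer depends on $\theta=|1-\alpha|/(\alpha-1+\min(1,z))$. If $\theta\le1$, we find the smallest dimension-independent constant $e_n$ such that $n$ iterations from the maximally mixed state leave an error of at most $e_n\log d_A$. It is of order $\theta^{2n}$ for $\theta<1$ and equals $1/(2n+1)$ for $\theta=1$. If $\theta<1$, the error on each fixed state is $\mathcal O(\theta^{4n})$, and two qubits attain this rate. If $\theta>1$, the method can fail. For the sandwiched divergence, the threshold is $\alpha=\frac23$, and for $\alpha\in(\frac23,1)$ entangled states force a slower rate than classical states do. We also show that the known contraction of the Petz iteration in Hilbert's projective metric for $\alpha\in(1,2]$ extends to no other $\alpha\ne1$.

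## 1. Introduction

Rényi generalizations of the mutual information describe how quickly correlations in a bipartite quantum state can be detected. This paper concerns the *doubly minimized $\alpha$-$z$ Rényi mutual information*

$$
I_{\alpha,z}^{\downarrow\downarrow}(A:B)_\rho:=\inf_{\sigma_A,\tau_B}D_{\alpha,z}(\rho_{AB}\|\sigma_A\otimes\tau_B), \tag{1.1}
$$

where the infimum is over states and $D_{\alpha,z}$ is the $\alpha$-$z$ divergence [4]. The choices $z=1$ and $z=\alpha$ give the doubly minimized Petz and sandwiched Rényi mutual information (PRMI and SRMI). The PRMI of order $\alpha\in(\frac12,1)$ determines the direct exponent of correlation detection, and the SRMI of order $\alpha>1$ determines the strong converse exponent [2]. A natural way to compute (1.1) is to minimize over $\sigma_A$ and $\tau_B$ in turn.

For the classical version of (1.1) [5, 6], this method was proposed in [7]. Tsai, Wang, Cheng, and Li [8] proved that, for $\alpha>\frac12$, each partial minimization contracts Hilbert's projective metric by the factor $\gamma:=|1-\frac1\alpha|$. Burri [1] extended the contraction to the PRMI of order $\alpha\in(1,2]$, which gives an error of $\mathcal O(\gamma^{2n})$ after $n$ iterations, and proved an error of $\mathcal O(1/n)$ for $\alpha\in(\frac12,1)$. For the related Petz–Augustin mean, Chu, Tseng, and Li [9] obtained linear convergence for all $\alpha\in(\frac12,1)\cup(1,\infty)$ by measuring distances between the operators $\sigma^{1-\alpha}$. Their change of variables also applies to the PRMI.

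All of these arguments use an explicit formula for the update. No such formula is known for the SRMI, and the convergence of alternating minimization in that case is posed as an open problem in [1]. We are not aware of any previous rate for general quantum states when $z\neq1$. We therefore ask how far the results of [1] can be improved, both in the rate and in the range of divergences.

Our first main result consists of upper bounds in terms of

$$
\theta:=\frac{|1-\alpha|}{\alpha-1+\min(1,z)},\qquad z>\max(0,1-\alpha). \tag{1.2}
$$

For $\theta\le1$ and exact partial minimizations, Theorem 1 gives a non-asymptotic error bound that does not depend on the spectrum of $\rho_{AB}$. For $\theta<1$, Theorem 2 shows that the error on any fixed state is $\mathcal O(\theta^{4n})$.

Our second main result consists of matching examples (Theorem 3). They show that neither the coefficient in Theorem 1 nor the exponent in Theorem 2 can be improved, and that convergence can fail whenever $\theta>1$. The main special cases are as follows.

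| Divergence | $\theta$ | Worst-case examples |
|---|---|---|
| Sandwiched, $\alpha>1$ | $(\alpha-1)/\alpha$ | classical states |
| Sandwiched, $\frac12<\alpha<1$ | $(1-\alpha)/(2\alpha-1)$ | pure entangled states |
| Petz | $\gamma$ | both kinds |

Thus, the rate $\gamma$ carries over to the SRMI above order one, but not below it. The threshold $\alpha=\frac23$ is also the lower end of the range in which additivity of the SRMI is proved in [3].

The proofs rest on one inequality (Proposition 8), which compares two partial minimizers without computing either of them. It involves an interpolation parameter $a\in[0,1]$. Its value at $a=\theta$ settles the case $\alpha>1$, and its derivative at $a=0$ settles the case $\alpha<1$. A second-order expansion then yields the asymptotic rate.

Several ingredients are borrowed. The use of complex interpolation for sandwiched divergences follows Beigi [10], and the link between interpolation and geometric means goes back at least to Uhlmann [11]. Fixed-point conditions for partial minimizers appear in [12, 13]. Telescoping a divergence along the iterates is in the spirit of Csiszár and Tusnády [14].

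*Outline.* Section 2 collects definitions and known inequalities. Section 3 states the upper bounds (3.1), the lower bounds (3.2), and an obstruction for Hilbert's projective metric (3.3). Section 4 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notation

Hilbert spaces are finite-dimensional, $d_A:=\dim A$, logarithms are natural, and $\mathbb N$ includes $0$. We write $\mathcal S(A)$ for the states on $A$ and $\mathcal S_{>0}(A)$ for the positive definite ones. Powers of positive semidefinite operators are taken on the support, and $\|X\|_p:=(\operatorname{tr}|X|^p)^{1/p}$ for $p>0$. The Umegaki relative entropy is denoted by $D(\cdot\|\cdot)$. A state is *classical-classical* (CC) if it is diagonal in a product of orthonormal bases of $A$ and $B$.

For $X,Y>0$, *Hilbert's projective metric* $d_H(X,Y)$ is the logarithm of the ratio between the largest and smallest eigenvalues of $Y^{-1/2}XY^{-1/2}$.

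### 2.2 The α-z divergence

For $\alpha\in(0,1)\cup(1,\infty)$ and $z>0$,

$$
D_{\alpha,z}(\rho\|\sigma):=\frac1{\alpha-1}\log\operatorname{tr}\Big[\big(\rho^{\frac{\alpha}{2z}}\sigma^{\frac{1-\alpha}{z}}\rho^{\frac{\alpha}{2z}}\big)^z\Big].
$$

The value is $\infty$ if the trace vanishes, or if $\alpha>1$ and $\operatorname{supp}\rho\not\subseteq\operatorname{supp}\sigma$.

We call $(\alpha,z)$ *admissible* if in addition $z>1-\alpha$, and assume this throughout. Let

$$
s:=\frac{1-\alpha}{z},\qquad \zeta:=\max(1,z),\qquad r:=\frac1\zeta,\qquad \beta:=r-s. \tag{2.1}
$$

Then $\beta>0$ and $\theta=|s|/\beta$. If $\alpha>1$, then $\theta<1$. If $\alpha<1$, then $\theta<1$ is equivalent to $2s\zeta<1$, that is, to $2(1-\alpha)<\min(1,z)$.

We also assume $\rho_A>0$ and $\rho_B>0$, which is achieved by restricting $A$ and $B$ to the supports of the marginals. This leaves (1.1) unchanged. Indeed, by eigenvalue interlacing, the compression $X$ of $\sigma_A^s$ to $\operatorname{supp}\rho_A$ satisfies $\operatorname{tr}X^{1/s}\le1$ whenever the divergence is finite. Hence the normalization of $X^{1/s}$ does at least as well as $\sigma_A$.

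### 2.3 Geometric means and known inequalities

For $X,Y>0$ and $a\in[0,1]$, let $X\#_aY:=X^{1/2}(X^{-1/2}YX^{-1/2})^aX^{1/2}$. This mean commutes with inversion, and $X\#_aY=Y\#_{1-a}X$.

Besides Hölder's inequality for Schatten (quasi-)norms and the three-lines theorem, we use the following results.

*Araki's inequality* [15]. For $X,Y\ge0$, $a\in(0,1]$, and $p>0$,

$$
\operatorname{tr}\big[(Y^{a/2}X^aY^{a/2})^p\big]\le\operatorname{tr}\big[(Y^{1/2}XY^{1/2})^{ap}\big]. \tag{2.2}
$$

*The Ando–Hiai inequality* [16]. For $\sigma,\tau>0$, $a\in[0,1]$, and $0<p\le p'$,

$$
\operatorname{tr}\big[(\sigma^{p'}\#_a\tau^{p'})^{1/p'}\big]\le\operatorname{tr}\big[(\sigma^{p}\#_a\tau^{p})^{1/p}\big]\le\operatorname{tr}e^{(1-a)\log\sigma+a\log\tau}. \tag{2.3}
$$

*Stein interpolation for Schatten norms* (see [10]). Let $\Phi_w$ be a bounded analytic family of linear maps on the strip $0\le\operatorname{Re}w\le1$. If $\Phi_w$ contracts $\|\cdot\|_\infty$ for $\operatorname{Re}w=0$ and $\|\cdot\|_2$ for $\operatorname{Re}w=1$, then $\Phi_a$ contracts $\|\cdot\|_{2/a}$ for $a\in(0,1]$.

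For $\sigma,\tau\in\mathcal S_{>0}(A)$, inequality (2.3) has two consequences. First, convexity of $H\mapsto\log\operatorname{tr}e^H$ and compatibility with inversion give

$$
\operatorname{tr}\big[(\sigma^{p}\#_a\tau^{p})^{1/p}\big]\le1\qquad\text{for all }p\ne0. \tag{2.4}
$$

Second, define for $p\neq0$

$$
\Delta_p(\sigma\|\tau):=-\frac1p\operatorname{tr}\big[\sigma\log(\sigma^{-p/2}\tau^p\sigma^{-p/2})\big]=\Delta_{-p}(\sigma\|\tau).
$$

All three terms of (2.3) equal $1$ at $a=0$. Comparing their derivatives there gives the known ordering [16]

$$
D(\sigma\|\tau)\le\Delta_p(\sigma\|\tau)\le\Delta_{p'}(\sigma\|\tau)\qquad\text{for }0<p\le p'. \tag{2.5}
$$

## 3. Main results

*Problem formulation.* We abbreviate

$$
f(\sigma,\tau):=D_{\alpha,z}(\rho_{AB}\|\sigma\otimes\tau),\qquad I:=I^{\downarrow\downarrow}_{\alpha,z}(A:B)_\rho.
$$

Our aim is to find the worst-case size of $x_n-I$ for the following sequence.

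**Definition 1 (Alternating minimization).** For positive definite states $\sigma,\tau$, let

$$
\mathcal N_{A\to B}(\sigma):=\operatorname*{arg\,min}_{\tau'\in\mathcal S(B)}f(\sigma,\tau'),\qquad \mathcal N_{B\to A}(\tau):=\operatorname*{arg\,min}_{\sigma'\in\mathcal S(A)}f(\sigma',\tau).
$$

Given $\sigma^{(0)}\in\mathcal S_{>0}(A)$, set for all $n\in\mathbb N$

$$
\tau^{(n)}:=\mathcal N_{A\to B}(\sigma^{(n)}),\qquad \sigma^{(n+1)}:=\mathcal N_{B\to A}(\tau^{(n)}),\qquad x_n:=f(\sigma^{(n)},\tau^{(n)}).
$$

*Remark 1 (The iteration is well defined).* Corollary 9 shows that the partial minimizers exist, are unique, and are positive definite. For $z=1$, this is the iteration of [1]. For $z\ne1$, each step is itself an optimization problem. We count exact steps and do not bound the cost of carrying one out.

The bounds below involve the numbers

$$
e_n:=\begin{cases}\theta^{2n}&\text{if }\alpha>1,\\[2pt] \big(\sum_{k=0}^{2n}\theta^{-k}\big)^{-1}&\text{if }\alpha<1.\end{cases} \tag{3.1}
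$$

If $\theta<1$, then $(1-\theta)\theta^{2n}\le e_n\le\theta^{2n}$. If $\theta=1$, then $e_n=1/(2n+1)$.

### 3.1 Upper bounds

The first theorem is proved in Appendix B.1.

**Theorem 1 (Non-asymptotic convergence).** *Let $(\alpha,z)$ be admissible with $\theta\le1$. Let $\lambda>0$ be the smallest eigenvalue of $\sigma^{(0)}$. Then the following hold for every $\rho_{AB}$ and all $n\in\mathbb N$.*

*(a) $0\le x_n-I\le e_n\log(1/\lambda)$. In particular, $x_n-I\le e_n\log d_A$ if $\sigma^{(0)}=1_A/d_A$.*

*(b) If $\alpha>1$, then $x_{n+1}-I\le\theta^2(x_n-I)$.*

*(c) If $\theta<1$, then $f$ has a unique minimizer $(\hat\sigma,\hat\tau)$. It is positive definite, and $D(\hat\sigma\|\sigma^{(n)})\le\theta^{2n}\log(1/\lambda)$.*

*Remark 2 (Stopping rules).* Part (a) fixes a sufficient number of iterations in advance. For $\alpha>1$, part (b) also gives the certificate $x_{n+1}-I\le\frac{\theta^2}{1-\theta^2}(x_n-x_{n+1})$.

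On a fixed state, the exponent eventually doubles. The proof is in Appendix B.2.

**Theorem 2 (Asymptotic rate).** *Let $(\alpha,z)$ be admissible with $\theta<1$. For every $\rho_{AB}$ and every $\sigma^{(0)}\in\mathcal S_{>0}(A)$,*

$$
\|\sigma^{(n)}-\hat\sigma\|_1=\mathcal O(\theta^{2n}),\qquad x_n-I=\mathcal O(\theta^{4n})\qquad(n\to\infty).
$$

*The implied constants may depend on $\alpha$, $z$, $\rho_{AB}$, and $\sigma^{(0)}$.*

### 3.2 Lower bounds

The next theorem, proved in Appendix C.1, matches both upper bounds.

**Theorem 3 (Worst-case examples).** *Let $(\alpha,z)$ be admissible and let $\sigma^{(0)}=1_A/d_A$. The states below have full-rank marginals. They can be chosen pure if $z\le1$ and CC if $z\ge1$.*

*(a) For every $n\in\mathbb N$ and $d\ge2$, there is a state with $d_A=d_B=d$ such that*

$$
x_n-I\ge e_n\log d-\Big(2+\frac1\theta\Big)\log2.
$$

*(b) If $\theta<1$, there is a two-qubit state for which $(x_n-I)/\theta^{4n}$ has a strictly positive limit.*

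*(c) If $\theta>1$, then for every $d\ge2$ there is a state with $d_A=d_B=d$ such that $x_n-I\ge(1-\frac1\theta)\log d$ for all $n$.*

Consequently, for $\theta\le1$ and the maximally mixed initial state,

$$
\sup_{d_A\ge2,\;d_B,\;\rho_{AB}}\frac{x_n-I}{\log d_A}=e_n\qquad\text{for every }n\in\mathbb N. \tag{3.2}
$$

Solving the bounds of Theorems 1(a) and 3 for $n$ gives the following classification.

**Corollary 4 (Number of iterations).** *Fix an admissible $(\alpha,z)$ and $\varepsilon>0$, and let $\sigma^{(0)}=1_A/d_A$. Let $n_\varepsilon(d)$ be the least $n$ such that $x_n-I\le\varepsilon$ for all states with $d_A=d$. As $d\to\infty$,*

$$
n_\varepsilon(d)=\begin{cases}\dfrac{\log\log d}{2\log(1/\theta)}+\mathcal O(1)&\text{if }\theta<1,\\[8pt] \Theta(\log d)&\text{if }\theta=1,\\[2pt] \infty\ \text{ for all large }d&\text{if }\theta>1.\end{cases}
$$

*For the SRMI, these cases are $\alpha\in(\frac23,1)\cup(1,\infty)$, $\alpha=\frac23$, and $\alpha\in(\frac12,\frac23)$, respectively.*

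*Remark 3 (Entanglement slows the iteration).* For a CC state and the maximally mixed initial state, the classical update satisfies the condition of Corollary 9(a) for every $z$. The iterates and objective values are therefore independent of $z$. If $\theta<1$, the error on CC states is thus $\mathcal O(\gamma^{4n})$, by Theorem 2 with $z=1$. For $z<1$ we have $\gamma<\theta$, so no CC state attains the rate of Theorem 3(b). For example, the SRMI of order $\frac34$ has $\gamma=\frac13$ and $\theta=\frac12$.

### 3.3 Limits of Hilbert's projective metric

Theorem 1 of [1] states that $\mathcal N_{A\to B}$ contracts $d_H$ when $z=1$ and $\alpha\in(1,2]$. For every other $\alpha\neq1$, no Lipschitz constant works for all states. The proof is in Appendix C.2.

**Proposition 5 (No uniform Lipschitz constant).** *Let $(\alpha,z)$ be admissible, with either $\alpha<1$ and $z\le1$, or $\alpha>2$ and $z=1$. For every $L<\infty$, there are a pure two-qubit state $\rho_{AB}$ and $\sigma,\tilde\sigma\in\mathcal S_{>0}(A)$ such that*

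$$
d_H\big(\mathcal N_{A\to B}(\sigma),\mathcal N_{A\to B}(\tilde\sigma)\big)>L\,d_H(\sigma,\tilde\sigma).
$$

A related numerical example in [9] shows that the Petz–Augustin iteration violates the constant $\gamma$ in the Thompson metric at $\alpha=3$.

## 4. Conclusion

For all admissible $(\alpha,z)$, we have established the following for exact alternating minimization.

- If $\theta\le1$, the optimal coefficient of $\log d_A$ in the error from the maximally mixed state is $e_n$.
- If $\theta<1$, the worst asymptotic error on a fixed state has order $\theta^{4n}$.
- If $\theta>1$, the iteration can remain $(1-\frac1\theta)\log d_A$ above the optimum forever.

This answers the question about the SRMI raised in [1] for all $\alpha\in(\frac12,1)\cup(1,\infty)$.

Two questions remain. For $\theta>1$, we do not know whether (3.2) still holds. For $z\neq1$, it would be useful to know how accurately each partial minimization must be solved to preserve these rates.

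## Appendix A. Partial minimizers

Every statement in this appendix also holds with $A$ and $B$ exchanged. Let $M:=\rho_{AB}^{\alpha/z}$ and $R:=\operatorname{supp}\rho_{AB}$. The marginals of $M$ are positive definite. Define

$$
q(X,Y):=\|M^{1/2}(X\otimes Y)M^{1/2}\|_z,\qquad\text{so that}\qquad f(\sigma,\tau)=-\frac1s\log q(\sigma^s,\tau^s) \tag{A.1}
$$

whenever $f(\sigma,\tau)$ is finite. For $X,Y>0$, the operator inside the norm is positive definite on $R$, so $q$ is smooth there.

To positive definite states $(\sigma,\tau)$ we associate $q:=q(\sigma^s,\tau^s)$ and

$$
T:=(\sigma^{s/2}\otimes\tau^{s/2})M^{1/2},\qquad \omega_{AB}:=(TT^\dagger/q)^z,\qquad \eta:=(T^\dagger T/q)^z.
$$

Both $\omega_{AB}$ and $\eta$ are states, and $\eta$ is positive definite on $R$. For self-adjoint $H,K$, differentiating the trace function gives

$$
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\log q\big(\sigma^{s/2}e^{\varepsilon H}\sigma^{s/2},\,\tau^{s/2}e^{\varepsilon K}\tau^{s/2}\big)=\operatorname{tr}[\omega_AH]+\operatorname{tr}[\omega_BK]. \tag{A.2}
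$$

Along $Y=\tau^{s/2}e^{\varepsilon K}\tau^{s/2}$, the normalization term $s\log\operatorname{tr}Y^{1/s}$ has derivative $\operatorname{tr}[\tau K]$ at $\varepsilon=0$. Hence $\tau$ is a critical point of $f(\sigma,\cdot)$ on $\mathcal S_{>0}(B)$ if and only if $\omega_B=\tau$. We then call $(\sigma,\tau)$ *$B$-stationary*.

### A.1 Existence

**Lemma 6 (Minimizers are positive definite).**

*(a) For $\sigma>0$, the function $f(\sigma,\cdot)$ has a minimizer, and every minimizer is positive definite.*

*(b) If $\theta<1$, the same holds for the joint minimization of $f$.*

*Proof. Case 1: $\alpha>1$.* The function $f$ is infinite if either argument is singular. Otherwise, $\sigma^s\ge1$ and $\tau^s\ge1$, so

$$
q(\sigma^s,\tau^s)\ge\frac{1}{d_Ad_B}\max\big(\operatorname{tr}[M_A\sigma^s],\operatorname{tr}[M_B\tau^s]\big).
$$

Thus the sublevel sets of $f$ are compact sets of positive definite pairs.

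*Case 2: $\alpha<1$.* We maximize the continuous function $q(\sigma^s,\tau^s)$ on a compact set, so a maximizer exists. Suppose that it is singular.

For $W,W'\ge0$ with $W'\ne0$, there is $c>0$ such that, for small $\delta>0$,

$$
\operatorname{tr}[(W+\delta W')^z]\ge\operatorname{tr}[W^z]+c\,\delta^\zeta. \tag{A.3}
$$

Indeed, no eigenvalue decreases, and the increments sum to $\delta\operatorname{tr}W'$. Moreover, on any bounded range of $x,y\ge0$, the difference $(x+y)^z-x^z$ is at least a positive constant times $y^\zeta$.

Mix each state being optimized with the maximally mixed state, giving the latter weight $\varepsilon$. Let $k=1$ in (a) and $k=2$ in (b), and let $\Pi$ project onto the kernel of $\sigma\otimes\tau$. For some $c'>0$, the perturbed states satisfy

$$
\sigma_\varepsilon^s\otimes\tau_\varepsilon^s\ge(1-\varepsilon)^{ks}\big(\sigma^s\otimes\tau^s+c'\varepsilon^{ks}\Pi\big).
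$$

We have $M^{1/2}\Pi M^{1/2}\ne0$ because $M_A,M_B>0$. By (A.3), $q^z$ gains at least a constant times $\varepsilon^{ks\zeta}$ and loses only $\mathcal O(\varepsilon)$. In both cases $ks\zeta<1$, which contradicts maximality. ∎

### A.2 An interpolation inequality

Let $u:=r-\frac1z$. Then $u=0$ for $z\ge1$ and $u<0$ for $z<1$. The next lemma takes the place of the quantum Sibson identity used in [1].

**Lemma 7.** *If $(\sigma,\tau)$ is $B$-stationary, then every operator $C$ on $B$ satisfies*

$$
\big\|\eta^{u/2}M^{1/2}(\sigma^{s/2}\otimes C)\big\|_{2\zeta}^2\le q\,\big\|\tau^{\beta/2}C\big\|_{2\zeta}^2. \tag{A.4}
$$

*Proof.* Define $\Phi_w(E):=\omega_{AB}^{w/2}(1_A\otimes\tau^{-w/2}E)$. For $\operatorname{Re}w=0$, this map contracts $\|\cdot\|_\infty$. For $\operatorname{Re}w=1$, it preserves $\|\cdot\|_2$ because $\omega_B=\tau$. By Stein interpolation, $\Phi_r$ contracts $\|\cdot\|_{2\zeta}$.

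The polar decomposition of $T$ gives $T\eta^uT^\dagger=q\,\omega_{AB}^r$. Hence the left-hand side of (A.4) equals

$$
\big\|\eta^{u/2}T^\dagger(1_A\otimes\tau^{-s/2}C)\big\|_{2\zeta}^2=q\,\big\|\omega_{AB}^{r/2}(1_A\otimes\tau^{-s/2}C)\big\|_{2\zeta}^2=q\,\big\|\Phi_r(\tau^{\beta/2}C)\big\|_{2\zeta}^2 .
$$

The claim follows. ∎

**Proposition 8 (Comparison of partial minimizers).** *Let $(\sigma_0,\tau_0)$ and $(\sigma_1,\tau_1)$ be $B$-stationary, and let $q_j:=q(\sigma_j^s,\tau_j^s)$. For all $a\in[0,1]$ and $Y>0$,*

$$
q\big(\sigma_0^s\#_a\sigma_1^s,\,Y\big)\le q_0^{1-a}q_1^a\,\big\|Y^{1/2}(\tau_0^\beta\#_a\tau_1^\beta)Y^{1/2}\big\|_\zeta. \tag{A.5}
$$

*Proof.* For $j\in\{0,1\}$, let $X_j:=\sigma_j^s$, $P_j:=\tau_j^\beta$, and $U_j:=\eta_j^u$, the last regarded as an operator on $R$. Write $X_a:=X_0\#_aX_1$, and likewise $P_a$ and $U_a$. Define

$$
\Gamma_X(w):=(X_0^{-1/2}X_1X_0^{-1/2})^{w/2}X_0^{1/2},
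$$

and likewise $\Gamma_P$ and $\Gamma_U$. Then $\Gamma_X(w)^\dagger\Gamma_X(w)=X_{\operatorname{Re}w}$. Thus $\Gamma_X(w)$ is $X_{\operatorname{Re}w}^{1/2}$ multiplied on the left by a unitary, and the same holds for $P$ and $U$.

Let $C:=\Gamma_P(a)Y^{1/2}$. The function

$$
G(w):=\Gamma_U(w)\,M^{1/2}\big(\Gamma_X(\bar w)^\dagger\otimes\Gamma_P(w)^{-1}C\big)
$$

is analytic and bounded on the strip $0\le\operatorname{Re}w\le1$. For $\operatorname{Re}w=j\in\{0,1\}$,

$$
\|G(w)\|_{2\zeta}^2=\big\|U_j^{1/2}M^{1/2}\big(X_j^{1/2}\otimes\Gamma_P(w)^{-1}C\big)\big\|_{2\zeta}^2\le q_j\big\|P_j^{1/2}\Gamma_P(w)^{-1}C\big\|_{2\zeta}^2=q_j\|C\|_{2\zeta}^2.
$$

The equalities follow from unitary invariance, and the inequality is Lemma 7. By the three-lines theorem, $\|G(a)\|_{2\zeta}^2$ is at most the right-hand side of (A.5).

On the other hand, $\|G(a)\|_{2\zeta}^2=\|U_a^{1/2}WU_a^{1/2}\|_\zeta$ with $W:=M^{1/2}(X_a\otimes Y)M^{1/2}$. If $z\ge1$, this equals $\|W\|_z=q(X_a,Y)$. If $z<1$, then $\frac1z=1+|u|$, and Hölder's inequality gives

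$$
\|W\|_z\le\|U_a^{1/2}WU_a^{1/2}\|_1\,\big(\operatorname{tr}U_a^{1/u}\big)^{|u|}\le\|U_a^{1/2}WU_a^{1/2}\|_1.
$$

The last step follows from (2.4). ∎

For positive definite states, we denote the error after one partial minimization by

$$
g_A(\sigma):=\min_\tau f(\sigma,\tau)-I,\qquad g_B(\tau):=\min_\sigma f(\sigma,\tau)-I.
$$

**Corollary 9.**

*(a) For every $\sigma>0$, there is exactly one $\tau>0$ with $\omega_B=\tau$. It is the unique minimizer of $f(\sigma,\cdot)$.*

*(b) If $(\hat\sigma,\hat\tau)$ is a positive definite minimizer of $f$, then for every $\sigma>0$,*

$$
s\,g_A(\sigma)+\beta\,\Delta_\beta\big(\hat\tau\,\|\,\mathcal N_{A\to B}(\sigma)\big)\le s\,\Delta_s(\hat\sigma\|\sigma). \tag{A.6}
$$

*Proof.* Take $Y=\tau_0^s$ in (A.5). At $a=0$ both sides equal $q_0$, because $\|\tau_0^r\|_\zeta=1$. Let $\omega$ be the state associated with $(\sigma_0,\tau_0)$. Comparing logarithmic derivatives at $a=0$ and using (A.2) gives

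$$
\operatorname{tr}\big[\omega_A\log(\sigma_0^{-s/2}\sigma_1^s\sigma_0^{-s/2})\big]\le\log\frac{q_1}{q_0}-\beta\Delta_\beta(\tau_0\|\tau_1). \tag{A.7}
$$

For (a), let $\sigma_0=\sigma_1=\sigma$ and add (A.7) to its version with $\tau_0$ and $\tau_1$ exchanged. This gives $\Delta_\beta(\tau_0\|\tau_1)+\Delta_\beta(\tau_1\|\tau_0)\le0$, so $\tau_0=\tau_1$ by (2.5). By Lemma 6(a), minimizers exist and are $B$-stationary, which completes the proof of (a).

For (b), let $(\sigma_0,\tau_0)=(\hat\sigma,\hat\tau)$ and $(\sigma_1,\tau_1)=(\sigma,\mathcal N_{A\to B}(\sigma))$. The first pair is also $A$-stationary, so $\omega_A=\hat\sigma$. The left-hand side of (A.7) is therefore $-s\Delta_s(\hat\sigma\|\sigma)$. Finally, $\log(q_1/q_0)=-s\,g_A(\sigma)$ by (A.1). ∎

## Appendix B. Proofs for Section 3.1

### B.1 Proof of Theorem 1

Let $g_{2n}:=g_A(\sigma^{(n)})=x_n-I$ and $g_{2n+1}:=g_B(\tau^{(n)})$. By construction, $(g_k)_{k\in\mathbb N}$ is non-negative and non-increasing.

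In Cases 1 and 2, fix any minimizer $(\hat\sigma,\hat\tau)$. It is positive definite by Lemma 6(b).

*Case 1: $\alpha>1$.* Let $\sigma>0$ and $\tau:=\mathcal N_{A\to B}(\sigma)$. We apply Proposition 8 to the pairs $(\hat\sigma,\hat\tau)$ and $(\sigma,\tau)$, with $a=\theta$ and $Y=\tau^s$.

Let $Z:=\tau^{-\beta/2}\hat\tau^\beta\tau^{-\beta/2}$. Then $\hat\tau^\beta\#_\theta\tau^\beta=\tau^{\beta/2}Z^{1-\theta}\tau^{\beta/2}$. Since $s<0$, we also have $(1-\theta)\beta=\beta+s=r$. Therefore,

$$
\begin{aligned}
\big\|\tau^{s/2}(\hat\tau^\beta\#_\theta\tau^\beta)\tau^{s/2}\big\|_\zeta^\zeta
&=\operatorname{tr}\big[(\tau^{(1-\theta)\beta/2}Z^{1-\theta}\tau^{(1-\theta)\beta/2})^\zeta\big]\\
&\le\operatorname{tr}\big[(\tau^{\beta/2}Z\tau^{\beta/2})^{(1-\theta)\zeta}\big]=\operatorname{tr}\hat\tau=1.
\end{aligned}
$$

The inequality is (2.2). With $X:=\hat\sigma^s\#_\theta\sigma^s$, Proposition 8 now gives

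$$
q(X,\tau^s)\le q(\hat\sigma^s,\hat\tau^s)^{1-\theta}\,q(\sigma^s,\tau^s)^\theta.
$$

By (2.4), $\operatorname{tr}X^{1/s}\le1$. The state $\sigma':=X^{1/s}/\operatorname{tr}X^{1/s}$ thus satisfies $\sigma'^s\le X$. By (A.1),

$$
f(\sigma',\tau)\le(1-\theta)I+\theta f(\sigma,\tau).
$$

Hence $g_B(\tau)\le\theta g_A(\sigma)$. Together with the same statement for $A$ and $B$ exchanged, this gives $g_{k+1}\le\theta g_k$ for all $k$, which proves (b).

Next, $(\sigma^{(0)})^s\le\lambda^s1_A\le\lambda^s\hat\sigma^s$. It follows that $g_0\le f(\sigma^{(0)},\hat\tau)-I\le\log(1/\lambda)$, which proves (a).

Dividing (A.6) by $s<0$ and using (2.5) yields

$$
g_A(\sigma)\ge\Delta_s(\hat\sigma\|\sigma)\ge D(\hat\sigma\|\sigma). \tag{B.1}
$$

The inequality in (c) follows from (a) and (B.1).

*Case 2: $\alpha<1$ and $\theta<1$.* Let $V_{2n}:=\Delta_s(\hat\sigma\|\sigma^{(n)})$ and $V_{2n+1}:=\Delta_s(\hat\tau\|\tau^{(n)})$. Since $0<s<\beta$, we have $\Delta_\beta\ge\Delta_s$ by (2.5). Dividing (A.6) and its exchanged version by $s$ gives

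$$
g_k+\theta^{-1}V_{k+1}\le V_k\qquad\text{for all }k\in\mathbb N. \tag{B.2}
$$

Multiplying by $\theta^{-k}$ and summing, we obtain

$$
g_{2n}\sum_{k=0}^{2n}\theta^{-k}\le\sum_{k=0}^{2n}\theta^{-k}g_k\le V_0\le\log(1/\lambda).
$$

The last inequality holds because $\hat\sigma^{-s/2}(\sigma^{(0)})^s\hat\sigma^{-s/2}\ge\lambda^s1_A$. This proves (a). Moreover, (B.2) implies $V_{2n}\le\theta^{2n}V_0$, which gives the inequality in (c) by (2.5).

In both cases, Pinsker's inequality shows that $\sigma^{(n)}\to\hat\sigma$. The minimizer was arbitrary, so $\hat\sigma$ is unique, and so is $\hat\tau=\mathcal N_{A\to B}(\hat\sigma)$.

*Case 3: $\alpha<1$ and $\theta=1$.* Fix $z$ and let $\alpha'\downarrow\alpha$. The pairs $(\alpha',z)$ fall under Case 2.

The function $q(\sigma^s,\tau^s)$ is jointly continuous in the order and the two states, and the state spaces are compact. Hence $I$ is continuous in the order. The partial minimizers are unique by Corollary 9(a), so they are jointly continuous in the order and their positive definite input. By induction, each $x_n$ is continuous in the order. Part (a) follows by taking the limit. ∎

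### B.2 Proof of Theorem 2

We begin with a second-order expansion. Work in an eigenbasis of $\hat\sigma$, with eigenvalues $\lambda_i$, and let $t_{ij}:=\frac12\log(\lambda_i/\lambda_j)$. For a smooth odd function $h$, define the quadratic form

$$
[h](H):=\sum_{i,j}\frac{h(t_{ij})}{\lambda_i-\lambda_j}|H_{ij}|^2.
$$

Terms with $\lambda_i=\lambda_j$ are defined by continuity. For operators $K$ on $B$, we define $[h](K)$ in the same way using $\hat\tau$. Let

$$
h_p(t):=\sinh(pt)\cosh(pt),\qquad h_*(t):=\frac{\sinh(st)\sinh(\beta t)}{\sinh(rt)}.
$$

Since $r=s+\beta$, the subtraction formula for $\sinh$ gives

$$
h_p(t)-h_*(t)=\sinh^2(pt)\coth(rt)\qquad\text{for }p\in\{s,\beta\}. \tag{B.3}
$$

**Lemma 10.** *Let $\sigma=\hat\sigma+H$, where $H$ is self-adjoint, traceless, and small. For $p\neq0$,*

$$
p\,\Delta_p(\hat\sigma\|\sigma)=[h_p](H)+\mathcal O(\|H\|^3), \tag{B.4}
$$

$$
\log\|\sigma^{s/2}\hat\sigma^\beta\sigma^{s/2}\|_\zeta=-[h_*](H)+\mathcal O(\|H\|^3). \tag{B.5}
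$$

*Proof.* Let $m\ne0$ and let $L$ be self-adjoint. The second-order Taylor formula for trace functions, in terms of divided differences [17], gives

$$
\begin{aligned}
&m\Big(\operatorname{tr}\big[(\hat\sigma^{m/2}e^L\hat\sigma^{m/2})^{1/m}\big]-1\Big)\\
&\quad=\operatorname{tr}[\hat\sigma L]+\frac12\sum_{i,j}\Big(\frac{\lambda_i+\lambda_j}2+(\lambda_i\lambda_j)^m\frac{\lambda_i^{1-m}-\lambda_j^{1-m}}{\lambda_i^m-\lambda_j^m}\Big)|L_{ij}|^2+\mathcal O(\|L\|^3).
\end{aligned}
$$

The coefficient of $|L_{ij}|^2$ inside the sum equals $\frac12(\lambda_i-\lambda_j)\coth(mt_{ij})$.

Choose $L:=\log(\hat\sigma^{-p/2}\sigma^p\hat\sigma^{-p/2})$. Then

$$
L_{ij}=\frac{2\sinh(pt_{ij})}{\lambda_i-\lambda_j}H_{ij}+\mathcal O(\|H\|^2).
$$

In particular, $\operatorname{tr}[\hat\sigma L]=p\operatorname{tr}H+\mathcal O(\|H\|^2)=\mathcal O(\|H\|^2)$. Since also $\operatorname{tr}[\hat\sigma L]=-p\Delta_p(\hat\sigma\|\sigma)$, we obtain

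$$
m\log\operatorname{tr}\big[(\hat\sigma^{m/2}e^L\hat\sigma^{m/2})^{1/m}\big]=-p\Delta_p(\hat\sigma\|\sigma)+\big[\sinh^2(pt)\coth(mt)\big](H)+\mathcal O(\|H\|^3).
$$

For $m=p$, the left-hand side vanishes, which proves (B.4). For $p=s$ and $m=r$, it is the left-hand side of (B.5). That equation then follows from (B.3) and (B.4). ∎

*Proof of Theorem 2.* We may assume $d_A,d_B\ge2$, since otherwise the minimizer is reached after one iteration. For traceless self-adjoint $H,K$, write

$$
f(\hat\sigma+H,\hat\tau+K)=I+\mathcal A(H)+\mathcal B(K)-2\,\mathcal C(H,K)+\mathcal O(\|H\|^3+\|K\|^3),
$$

where $\mathcal A,\mathcal B$ are quadratic forms and $\mathcal C$ is bilinear.

*Step 1: The diagonal blocks.* Proposition 8 at $a=0$, with $A$ and $B$ exchanged, gives

$$
q(\sigma^s,\hat\tau^s)\le q(\hat\sigma^s,\hat\tau^s)\,\|\sigma^{s/2}\hat\sigma^\beta\sigma^{s/2}\|_\zeta.
$$

By (A.1), (B.5), and symmetry,

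$$
s\,\mathcal A(H)\ge[h_*](H),\qquad s\,\mathcal B(K)\ge[h_*](K). \tag{B.6}
$$

The forms $\mathcal A$ and $\mathcal B$ are positive definite. For $s>0$, this follows from (B.6). For $s<0$, it follows from $f(\sigma,\hat\tau)-I\ge g_A(\sigma)$ together with (B.1) and (B.4), and likewise for $\mathcal B$.

*Step 2: Linearization.* By the implicit function theorem, the critical point $\hat\tau$ of $f(\hat\sigma,\cdot)$ continues smoothly as $\sigma$ varies. By Corollary 9(a), this continuation is $\mathcal N_{A\to B}(\sigma)$. The same holds for $\mathcal N_{B\to A}$.

Equip the two tangent spaces with the inner products associated with $\mathcal A$ and $\mathcal B$. The derivatives $J$ and $J'$ of the two maps at the minimizer satisfy

$$
\langle JH,K\rangle_{\mathcal B}=\mathcal C(H,K)=\langle H,J'K\rangle_{\mathcal A}.
$$

Thus $J'$ is the adjoint of $J$. Let $\mu$ be the largest singular value of $J$. Choose $H,K$ with $\mathcal A(H)=\mathcal B(K)=1$, $JH=\mu K$, and $J'K=\mu H$. Then

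$$
\mathcal N_{A\to B}(\hat\sigma+\varepsilon H)=\hat\tau+\varepsilon\mu K+\mathcal O(\varepsilon^2),\qquad g_A(\hat\sigma+\varepsilon H)=(1-\mu^2)\varepsilon^2+\mathcal O(\varepsilon^3).
$$

In particular, $\mu\le1$, because $g_A\ge0$.

*Step 3: The bound $\mu\le\theta$.* Expanding (A.6) and its exchanged version to second order with (B.4) gives

$$
s(1-\mu^2)+\mu^2[h_\beta](K)\le[h_s](H),\qquad s(1-\mu^2)+\mu^2[h_\beta](H)\le[h_s](K).
$$

Let $\mathcal E(h):=[h](H)+[h](K)$. By (B.6), $2s\ge\mathcal E(h_*)$. Adding the two inequalities and using $1-\mu^2\ge0$ therefore yields

$$
\mu^2\,\mathcal E(h_\beta-h_*)\le\mathcal E(h_s-h_*).
$$

By (B.3), this reads

$$
\mu^2\,\mathcal E\big(\sinh^2(\beta t)\coth(rt)\big)\le\mathcal E\big(\sinh^2(st)\coth(rt)\big). \tag{B.7}
$$

Both functions in (B.7) define positive definite forms. Since $|s|=\theta\beta$ and $\sinh$ is convex on $[0,\infty)$, we have $|\sinh(st)|\le\theta|\sinh(\beta t)|$. Hence $\mu\le\theta$.

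*Step 4: The rate.* Let $\varepsilon_n:=\mathcal A(\sigma^{(n)}-\hat\sigma)^{1/2}$, which tends to zero by Theorem 1(c). One full iteration has derivative $J'J$, of norm $\mu^2\le\theta^2$. Thus there is a constant $c$ such that, for all large $n$,

$$
\varepsilon_{n+1}\le\theta^2\varepsilon_n(1+c\,\varepsilon_n).
$$

The sequence $(\varepsilon_n)$ is therefore summable, so $\prod_n(1+c\,\varepsilon_n)$ converges and $\varepsilon_n=\mathcal O(\theta^{2n})$. Finally, $g_A$ is smooth near its minimizer $\hat\sigma$, so $x_n-I=\mathcal O(\varepsilon_n^2)$. ∎

## Appendix C. Proofs for Sections 3.2 and 3.3

### C.1 Proof of Theorem 3

All examples come from one family. Let $\kappa:=s\zeta$ and $\vartheta:=s/\beta=\kappa/(1-\kappa)$. Then $\vartheta=\theta$ for $\alpha<1$ and $\vartheta=-\theta$ for $\alpha>1$.

Given weights $w_1,\dots,w_d>0$, define $\rho_{AB}$ as follows.

- If $z\le1$, take the pure state $\sum_i\sqrt{p_i}\,|ii\rangle$ with $p_i\propto w_i^{1-\kappa}$.
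- If $z\ge1$, take the CC state $\sum_ip_i|ii\rangle\langle ii|$ with $p_i^\alpha\propto w_i^{1-\kappa}$.

In both cases there is a constant $c_w$ such that diagonal states $\sigma,\tau$ satisfy

$$
f(\sigma,\tau)=c_w-\frac1\kappa\log\sum_iw_i^{1-\kappa}(\sigma_i\tau_i)^\kappa. \tag{C.1}
$$

The marginal $\omega_B$ is diagonal, with entries proportional to the summands in (C.1). Corollary 9(a) therefore identifies the minimizer among *all* states on $B$:

$$
\mathcal N_{A\to B}(\sigma)_i\propto w_i\sigma_i^\vartheta,\qquad \min_\tau f(\sigma,\tau)=c_w-\frac1\vartheta\log\sum_iw_i\sigma_i^\vartheta. \tag{C.2}
$$

The map $\mathcal N_{B\to A}$ has the same form.

*Proof of (a) for $\alpha<1$, and of (c).* Take $w=(1,b,\dots,b)$ with $b\in(0,1]$. Evaluating (C.1) at $\sigma=\tau=|1\rangle\langle1|$ gives $I\le c_w$.

Let $S_k:=\sum_{j=0}^{k-1}\theta^j$, so that $S_{k+1}=1+\theta S_k$. By (C.2), the state after $k$ partial minimizations is proportional to $(1,b^{S_k},\dots,b^{S_k})$. Hence, with $k=2n$,

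$$
x_n-I\ge\log\big(1+(d-1)b^{S_k}\big)-\frac1\theta\log\big(1+(d-1)b^{S_{k+1}}\big). \tag{C.3}
$$

Choose $b:=d^{-1/S_{k+1}}$. The argument of the second logarithm is then at most $2$. The argument of the first is at least

$$
d\,b^{S_k}=d^{\,\theta^k/S_{k+1}}=d^{\,e_n}.
$$

This proves (a) for $\alpha<1$.

If $\theta>1$, then necessarily $\alpha<1$, and choosing $b=1$ in (C.3) proves (c). For $z=1$, the CC version of this last example appears in [1, Remark 3].

*Proof of (a) for $\alpha>1$, and of (b).* Here $\theta<1$. Let $\pi$ be a strictly positive probability vector, and take $w_i:=\pi_i^{1-\vartheta}$.

By (C.2), the state after $k$ partial minimizations has entries proportional to $\pi_i^{1-\vartheta^k}$. These states converge to $\pi$, so $I=c_w$ by Theorem 1(a) and (C.2). With $\varphi(t):=\log\sum_i\pi_i^{1-t}d^{-t}$, equation (C.2) gives

$$
x_n-I=\varphi(\vartheta^{2n})-\frac1\vartheta\varphi(\vartheta^{2n+1}). \tag{C.4}
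$$

For (a), let $\pi_1=\frac12$ and $\pi_i=\frac1{2(d-1)}$ for $i\ge2$. Then

$$
\varphi(t)=\log\Big(\frac12\Big(\frac2d\Big)^t+\frac12\Big(\frac{2(d-1)}d\Big)^t\Big).
$$

For $t>0$, it follows that $\varphi(t)\ge-\log2$ and $\varphi(-t)\ge t\log(d/2)-\log2$. Since $\vartheta=-\theta$, equation (C.4) yields

$$
x_n-I\ge\theta^{2n}\log\frac d2-\Big(1+\frac1\theta\Big)\log2,
$$

which implies (a).

For (b), let $d=2$ and $\pi=(\frac13,\frac23)$. Then $\varphi(0)=0$, and $\varphi''(0)>0$ is the variance of $\log\pi_i$ under $\pi$. The linear terms in (C.4) cancel, so

$$
\lim_{n\to\infty}\frac{x_n-I}{\theta^{4n}}=\frac{1-\vartheta}2\,\varphi''(0)>0.
$$

This completes the proof. ∎

### C.2 Proof of Proposition 5

For $\varepsilon\in(0,1)$, define in the basis $|1\rangle,|2\rangle$

$$
E:=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad X_\varepsilon:=\begin{pmatrix}1&0\\0&\varepsilon\end{pmatrix},\qquad Y_\varepsilon:=X_\varepsilon^{1/2}EX_\varepsilon^{1/2}.
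$$

Then $d_H(X_\varepsilon,Y_\varepsilon)=\log3$.

The largest eigenvalue of $Y_\varepsilon$ lies in $[1,1+\varepsilon]$. The eigenvalue equation shows that the corresponding unit eigenvector $v$ satisfies $|v_2|\ge\frac12\sqrt\varepsilon\,|v_1|$, so $|v_2|^2\ge\varepsilon/5$. For every $t>1$, it follows that

$$
d_H(X_\varepsilon^t,Y_\varepsilon^t)\ge\log\frac{\langle2|Y_\varepsilon^t|2\rangle\,\langle1|X_\varepsilon^t|1\rangle}{\langle2|X_\varepsilon^t|2\rangle\,\langle1|Y_\varepsilon^t|1\rangle}\ge\log\frac{\varepsilon^{1-t}}{5\cdot2^t}\longrightarrow\infty\qquad(\varepsilon\to0). \tag{C.5}
$$

Now let $z\le1$, and consider the pure state $\sum_i\sqrt{p_i}\,|ii\rangle$ with $P:=\operatorname{diag}(p_1,p_2)$. For a real matrix $\sigma$, we have $\omega_B\propto\tau^{s/2}P^{1/2}\sigma^sP^{1/2}\tau^{s/2}$. By Corollary 9(a),

$$
\mathcal N_{A\to B}(\sigma)\propto(P^{1/2}\sigma^sP^{1/2})^{1/\beta}.
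$$

*Case 1: $\alpha<1$.* Take $P\propto X_\varepsilon$, $\sigma=1_A/2$, and $\tilde\sigma\propto E^{1/s}$. The input distance is $\frac1s\log3$. The output distance is $d_H(X_\varepsilon^{1/\beta},Y_\varepsilon^{1/\beta})$, which diverges by (C.5) because $\beta<1$.

*Case 2: $\alpha>2$ and $z=1$.* Take $P\propto X_\varepsilon^{\alpha-1}$, $\sigma\propto X_\varepsilon$, and $\tilde\sigma\propto Y_\varepsilon$. The input distance is $\log3$, and $\mathcal N_{A\to B}(\sigma)=1_B/2$. The output distance is therefore $\frac1\alpha d_H(X_\varepsilon^{\alpha-1},Y_\varepsilon^{\alpha-1})$, which diverges by (C.5) because $\alpha-1>1$. ∎
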